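\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setdescription{leftmargin=1em, style=sameline}
\setlist[enumerate,1]{label=(\roman*)}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\CR}{\operatorname{Compl}_{\mathcal R}}
\newcommand{\CD}{\operatorname{Compl}_{\mathcal D}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Local Oracles Reduce to Subgradients\\
in Lipschitz Convex Optimization}
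\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the oracle complexity of the class of all $1$-Lipschitz convex
functions on an arbitrary convex body in $\RR^n$, with respect to an arbitrary
norm. We show that a randomized algorithm that makes $T$ queries to any local
oracle can be run with $T$ queries to a subgradient oracle. The only losses are
an arbitrarily small perturbation of the instance and an arbitrarily small
probability of failure. We deduce Yao's minimax principle for this class:
outside a countable set of accuracies, randomized and distributional complexity
are equal, and their common value is the same for all local oracles that
include first-order information. Up to an arbitrarily small loss, this value is
witnessed by a distribution on finitely many polyhedral functions. For suitable
countable subfamilies, in contrast, the principle fails. As an application, we
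consider minimizing linear tilts of a preprocessed function on the unit ball of
any norm. Unless the product of storage and queries is exponential in $n$,
preprocessing gains at most a constant factor in the accuracy and one query.
Our results concern the number of queries only: the reductions use very high
precision and are not computationally efficient.
\end{abstract}

\section{Introduction}

Upper and lower bounds in nonsmooth convex optimization are traditionally
stated in different models. Algorithms use function values and subgradients.
Lower bounds aim at all \emph{local} oracles, which may reveal everything about
the function in an arbitrarily small neighborhood of the query, including all of
its derivatives \cite{NY}. There is a second mismatch when algorithms are
randomized. An algorithm has to work for every instance, whereas a lower bound
usually fixes a distribution of instances and lets the algorithm know it.

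Braun, Guzm\'an and Pokutta \cite{BGP} showed that on the box, and on
$L^p$-balls in the low-scale and large-scale regimes, both mismatches cost at
most a constant factor. They found explicit hard distributions, related them to
a string guessing problem, and perturbed them so that local oracles yield no
extra information. They also asked for which families the various complexity
measures agree, and in particular whether Yao's principle \cite{Yao} is valid.
The latter is not automatic, because there are infinitely many instances and
infinitely many algorithms.

Agreement of the models has so far been obtained by computing the complexity in
each of them. This requires both an optimal algorithm and a hard distribution,
and so it is limited to geometries that are already understood. We prove
directly that the models agree, for every convex body and every norm, and
without losing a constant factor.

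Randomization is what makes this difficult. Against a deterministic algorithm
one can wait until the queries are known and then flatten the instance around
them. A randomized algorithm comes with a guarantee only for instances chosen
\emph{before} it runs. We may replace $f$ in advance by a fine polyhedral
approximation, for which a typical local answer is just an affine function. But
the shape of the cells of the approximation reflects the curvature of $f$, and
an algorithm can explore these cells. A single subgradient of $f$ does not tell
us how to answer such queries.

Our solution is to keep the \emph{scale} of the approximation secret. We choose
it at random from a long list, and add a small random convex function that has
noise at every scale on the list. Two queries that are far apart, relative to
the secret scale, receive independent noise, which covers the approximation
error. Two queries that are very close lie in the same cell. So the algorithm
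can exploit the cells only by guessing the scale, and each query yields at most
one bit about it.

\subsection*{Related work}

Local oracles, and the adaptive construction of hard instances for
deterministic methods, go back to Nemirovski and Yudin \cite{NY}. The work
closest to ours is \cite{BGP}. From it we take the notions of oracle emulation
and of a maximal local oracle, and the use of random offsets to keep queries
away from kinks. There the hard functions are polyhedral from the start. Lower
bounds for randomized algorithms in further specific geometries appear in
\cite{DG,MRG,Log}; the bounds of \cite{MRG} follow the approach of \cite{BGP}.
Upper bounds for general symmetric geometries are studied in \cite{BGMM}. We
are not aware of an earlier reduction from local to first-order oracles for
randomized algorithms.

Kerger, Molinaro, Jiang and Basu \cite{KMJB} give a general reduction from
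exact to inexact first-order oracles. They build a consistent convex function
during the run, so that this function depends on the queries. Our perturbed
instance is independent of the algorithm.

Several auxiliary ideas are borrowed. Lemma~\ref{lem:stable} is a version of
the fact that a convex function is nearly affine around a random point, which
is used for instance in \cite{LSV}. Section~\ref{sec:pre} uses Milman's
quotient of subspace theorem \cite{Mil}, and the known method of removing advice
by solving many challenges in sequence; see, e.g., \cite{CGLQ}.

\subsection*{Contribution}

Unless stated otherwise, the results are for the family of all $1$-Lipschitz
convex functions on a convex body, in any norm.

\begin{description}
\item[Emulation of all local oracles.]
Given a query budget $T$ and $\eta>0$, we assign to every $f$ a random
polyhedral function within $\eta$ of $f$. Every local oracle for this function
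can be emulated, up to total variation distance $\eta$, with one first-order
query to $f$ per query (Theorem~\ref{thm:emul}). The subgradients may be chosen
arbitrarily, and finite precision suffices.

\item[Yao's principle.]
Randomized complexity with a first-order oracle is at most distributional
complexity with any local oracle, taken at any strictly smaller accuracy
parameter (Theorem~\ref{thm:minimax}). Hence every lower bound for randomized
first-order methods, however it was proved, holds for all local oracles and is
witnessed by finitely many polyhedral functions, up to an arbitrarily small
loss. For arbitrary families the principle is false: on the box there is a
countable family with distributional complexity at most $2$ and randomized
complexity $\Omega(n\log(1/\eps))$ (Proposition~\ref{prop:fail}).

\item[Lower bounds with preprocessing.]
Suppose that $f$ is preprocessed into $S$ bits, and that afterwards
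$f-\langle c,\cdot\rangle$ is to be minimized for a given $c$ with $T$ local
queries. On the unit ball of any $n$-dimensional norm, if
$(S+1)(T+1)\le 2^{n/2}/140$, then $T+1$ is at least the bounded-error complexity
without preprocessing, at an accuracy larger by an absolute constant factor
(Theorem~\ref{thm:pre}).
\end{description}

There are three limitations. The precision used by the emulation grows extremely
fast with $T$, so it does not give practical algorithms. The emulation has no
analogue for functions with Lipschitz gradient (Remark~\ref{rem:smooth}).
Finally, we do not compare randomized with deterministic complexity, which is
also part of the question raised in \cite{BGP}.

\section{Preliminaries}

\subsection{Convex functions and supports}

Let $X\subseteq\RR^n$ be a convex body and $\|\cdot\|$ a norm, with dual norm
$\|\cdot\|_*$. The Euclidean norm is $|\cdot|$. Let $\cF$ be the family of convex
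functions on $X$ that are $1$-Lipschitz for $\|\cdot\|$. We write
$f^*=\min_X f$, and call $x\in X$ an \emph{$\eps$-minimum} if
$f(x)<f^*+\eps$. A function is \emph{polyhedral} if it is a maximum of finitely
many affine functions, called its \emph{pieces}.

An affine function $a$ is a \emph{$\delta$-support} of $f$ at $y$ if
\[
 a\le f+\delta \text{ on } X \qquad\text{and}\qquad a(y)\ge f(y)-\delta .
\]
A $0$-support amounts to the value $f(y)$ together with a subgradient. Every
$f\in\cF$ extends to a $1$-Lipschitz convex function on $\RR^n$, so it has a
$1$-Lipschitz $0$-support at every point of $X$.

\subsection{Oracles}

Two functions have the same \emph{germ} at $x$ if they agree on a neighborhood
of $x$ in $X$. The \emph{germ oracle} $\cG$ returns the germ of the instance at
the query. An oracle is \emph{local} if its answer is determined by the query
and this germ. Thus an algorithm for any local oracle is also an algorithm for
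$\cG$.

A \emph{$\delta$-oracle for $f$} is any map $\sigma$ that assigns to each
$y\in X$ a $\delta$-support $\sigma_y$ of $f$ at $y$. For $\delta=0$ this is a
first-order oracle with an arbitrary choice of subgradients, and it is a
$\delta$-oracle for every $\delta>0$. An oracle \emph{includes first-order
information} if a $0$-support at the query is determined by the query and the
answer. The germ oracle is an example.

\subsection{Algorithms and complexity}

A deterministic algorithm maps each finite list of answers to a next query in
$X$. We take it to be defined on all lists, consistent or not. Its
\emph{transcript} is the sequence of queries and answers. A randomized algorithm
is a random deterministic algorithm, chosen independently of the instance. Let
$T_A(f,\eps)$ be the index of the first query of $A$ that is an $\eps$-minimum
of $f$. For an oracle $\cO$ and a family $\cF'\subseteq\cF$, set
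\begin{align*}
 \CR(\cO,\cF',\eps)&=\inf_{B\text{ randomized}}\ \sup_{f\in\cF'}\
   \EE\, T_B(f,\eps),\\
 \CD(\cO,\cF',\eps)&=\sup_{\mu}\ \inf_{A\text{ deterministic}}\
   \EE_{F\sim\mu} T_A(F,\eps).
\end{align*}
Here $\mu$ ranges over discrete distributions on $\cF'$. This restriction only
strengthens our lower bounds on $\CD$. Averaging gives $\CD\le\CR$. Both are
finite, since an algorithm may query a fine net of $X$.

\section{Emulation of local oracles}\label{sec:emul}

\begin{theorem}\label{thm:emul}
For every integer $T\ge1$ and every $\eta\in(0,1)$ there are $\delta>0$, a
compact set $Y$ in the interior of $X$, a randomized emulator with finitely many
seeds, and for each $f\in\cF$ a random function $\tilde f$, with the following
properties.
\begin{enumerate}
\item The function $\tilde f$ has finitely many possible outcomes. Each is a
polyhedral member of $\cF$ with $\sup_X|\tilde f-f|\le\eta$.
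\item The emulator answers a query $x\in X$ with a germ. To do so it makes one
call to a $\delta$-oracle for $f$. The call is at a point $y\in Y$ that depends
only on $x$ and the seed, and $\|y-x\|\le\eta$.
\item For every $f\in\cF$, every $\delta$-oracle for $f$, and every
deterministic algorithm $A$, the $T$-query transcript of $A$ with the emulator
is within total variation distance $\eta$ of its transcript with the germ oracle
of $\tilde f$.
\end{enumerate}
\end{theorem}

The distribution of $\tilde f$ does not depend on $A$. By averaging, (iii)
therefore holds for randomized algorithms as well.

For the proof, translate and scale the coordinates so that
$[-\rho_0,\rho_0]^n\subseteq X\subseteq\{x:|x|\le1\}$ for some $\rho_0>0$. We
identify an affine function $a$ with its coefficient vector in $\RR^{n+1}$, and
write $|a|_\infty$ for the largest absolute value of a coefficient. Then
$\sup_X|a|\le(n+1)|a|_\infty$. Fix $L\ge1$ such that $\|v\|\le L|v|$ for all $v$,
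and such that every affine $a$ is $L|a|_\infty$-Lipschitz for $\|\cdot\|$.

Call a number \emph{dyadic} if it equals $2^{-m}$ for an integer $m\ge0$. Put
$\beta=\eta/7$, and choose dyadic numbers
\[
 \gamma\le\eta/(4L),\qquad \rho\le\gamma\rho_0/2 .
\]
Let $Y=(1-\gamma)X+[-\rho,\rho]^n$, so that $Y+[-\rho,\rho]^n\subseteq X$. A
dyadic mesh size $h\le\rho/2$ will be chosen last. Let $u$ be uniform on
$h\ZZ^n\cap[-\rho,\rho)^n$, and define
\[
 \varphi(x)=(1-\gamma)x+u .
\]
For $x\in X$ we have $\varphi(x)\in Y$ and $\|\varphi(x)-x\|\le2L\gamma$.

\subsection{Supports at a random point}

Let $g$ be the slope of a $\kappa$-support of $f$ at $y\in Y$, and let
$0<s\le\rho$. Evaluating the support at $y$ and $y\pm se_i$ gives
\begin{equation}\label{eq:slope}
 f(y)-f(y-se_i)-2\kappa\ \le\ s g_i\ \le\ f(y+se_i)-f(y)+2\kappa .
\end{equation}

\begin{lemma}\label{lem:stable}
For all $\theta,\zeta\in(0,1]$ there is a dyadic $\kappa\le\rho$ such that the
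following holds for every dyadic $h\le\kappa$, every $f\in\cF$ and every
$x\in X$. With probability at least $1-\zeta$ over $u$, any two
$\kappa$-supports $a,a'$ of $f$ at $\varphi(x)$ satisfy
$|(a-a')\circ\varphi|_\infty\le\theta$.
\end{lemma}

\begin{proof}
Choose dyadic $s\le\zeta\theta\rho/(4n^2L)$ and $\kappa\le s\theta/(16n)$. Write
$y=\varphi(x)$ and
\[
 D_i=f(y+se_i)-2f(y)+f(y-se_i)\ge0 .
\]
Fix all coordinates of $u$ except the $i$-th, and sum $D_i$ over the $2\rho/h$
values of $u_i$. Since $s$ is a multiple of $h$, the sum telescopes to $2s/h$
terms of the form $\pm(f(y'+se_i)-f(y'))$. Each has absolute value at most $Ls$.
Hence $\EE D_i\le Ls^2/\rho$. By Markov's inequality, with probability at least
$1-\zeta$ we have $D_i/s\le\theta/(4n)$ for all $i$.

In that case \eqref{eq:slope} shows that the slopes of $a$ and $a'$ differ in
coordinate $i$ by at most $(D_i+4\kappa)/s\le\theta/(2n)$. The same bound holds
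for the slope of $(a-a')\circ\varphi$. The value of this function at $x$ is at
most $2\kappa$ in absolute value, so its constant term is at most
$2\kappa+\theta/2\le\theta$ in absolute value.
\end{proof}

\subsection{Construction of the random function}

\subsubsection*{Scales}
Set
\[
 J=\lceil 2^T/\beta\rceil,\qquad \lambda=\frac{\gamma}{6JL(n+1)},\qquad
 K=(n+1)(L+1),\qquad r_0=1 .
\]
For $i=1,\dots,J$ make the following choices, in this order.
\begin{enumerate}[label=(S-\arabic*)]
\item\label{s:mask} A finite Euclidean $(r_{i-1}/10)$-net $Z_i\subseteq X$ of
$X$, and a dyadic $w_i\le\lambda r_{i-1}^2/(100(n+1))$.
\item\label{s:theta} A dyadic $\theta_i\le\beta w_i/(T(n+1)|Z_i|)$. Put
$M_i=(3K/\theta_i)^{n+1}$.
\item\label{s:kappa} The number $\kappa_i$ given by Lemma~\ref{lem:stable} for
$\theta=\theta_i$ and $\zeta=\beta/(TM_i^T)$.
\item\label{s:r} A finite $(\kappa_i/4)$-net $V_i\subseteq X$ of $X$ for
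$\|\cdot\|$, and
\[
 r_i=\min\left\{\frac{r_{i-1}}{10T},\
   \frac{\beta\kappa_i}{36LT^2|V_i|^2}\right\}.
\]
\end{enumerate}
Finally choose a dyadic $h$ that is at most $\rho/2$ and $\gamma/(2L)$, and at
most $w_i$, $\theta_i$, $r_i$ and $\kappa_i/(4(n+1))$ for all $i$. Put
\[
 \delta=h,\qquad \Lambda=h^2\ZZ^{n+1}.
\]
None of these choices depends on $f$. The \emph{secret level} $j$ is uniform on
$\{1,\dots,J\}$. Apart from the dependence of the offsets $\nu_v$ below on $j$,
all random choices are independent.

\subsubsection*{The mask}
For every $i$ and $z\in Z_i$, let $\omega_{i,z}$ be an affine function chosen
uniformly from $\Lambda\cap[-w_i,w_i)^{n+1}$. Define
\[
 q_i(x)=\max_{z\in Z_i}\bigl[\lambda(2\langle z,x\rangle-|z|^2)
   +\omega_{i,z}(x)\bigr],\qquad q=\sum_{i=1}^J q_i .
\]
All pieces of $q_i$ have coefficients of absolute value at most $3\lambda$. So
$q$ is polyhedral and $(\gamma/2)$-Lipschitz, and $\sup_X|q|\le\gamma$. Note that
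$q$ is independent of $j$.

We have $2\langle z,x\rangle-|z|^2=|x|^2-|x-z|^2$. If $z$ attains the maximum in
$q_i(x)$, then comparing it with the point of $Z_i$ nearest to $x$ and using
\ref{s:mask} gives $|x-z|^2\le3r_{i-1}^2/100$. Thus
\begin{equation}\label{eq:local}
 \text{every maximizer $z$ in $q_i(x)$ satisfies } |x-z|<r_{i-1}/5 .
\end{equation}

\subsubsection*{The approximation}
For each $v\in V_j$ take a $1$-Lipschitz $0$-support of $f$ at $v$. Round its
coefficients to $h\ZZ$, and add an independent constant $\nu_v$ chosen uniformly
from $h\ZZ\cap[0,\kappa_j/4)$. Let $P$ be the maximum of the resulting pieces.

The maximum of the original supports lies between $f-\kappa_j/2$ and $f$.
Rounding changes it by at most $\kappa_j/4$, and so do the offsets. Hence
$\sup_X|P-f|\le\kappa_j$. In particular,
\begin{equation}\label{eq:active}
 \text{a piece of $P$ that is maximal at $y$ is a $\kappa_j$-support of $f$
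 at $y$.}
\end{equation}
The pieces of $P\circ\varphi$ belong to $\Lambda$, because $1-\gamma$ and the
coordinates of $u$ belong to $h\ZZ$. Their Lipschitz constants are at most
$(1-\gamma)(1+Lh)\le1-\gamma/2$. We define
\[
 \tilde f=P\circ\varphi+q .
\]
This is a polyhedral member of $\cF$, with finitely many possible outcomes, and
$\sup_X|\tilde f-f|\le\kappa_j+2L\gamma+\gamma\le\eta$. This proves part (i) of
Theorem~\ref{thm:emul}.

\subsection{The emulator}

A \emph{rule} is a map $R\colon X\to\Lambda$. A rule answers the queries
$x_1,\dots,x_T$ as follows. Let $d_t$ be the Euclidean distance from $x_t$ to the
nearest earlier query, with ties broken by index, and let $d_1=\infty$.
\begin{itemize}
\item If $d_t>r_j$, the query is \emph{new}, and we set $a_t=R(x_t)$.
\item If $d_t\le r_j$, we set $a_t=a_k$, where $x_k$ is that nearest query.
\end{itemize}
In both cases the answer is the germ of $a_t+q$ at $x_t$. Following the links to
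nearest earlier queries, each query descends from a unique new query. It shares
its affine function with that query, and lies within distance $(T-1)r_j$ of it.
We call a query \emph{critical} if $r_j<d_t\le r_{j-1}$.

Fix $f$, a $\delta$-oracle $\sigma$ for $f$, and a deterministic algorithm $A$.
We compare three rules.
\begin{align*}
 R_1(x)&=\sigma_{\varphi(x)}\circ\varphi,
   \text{ rounded to the nearest point of }\Lambda;\\
 R_2(x)&=\sigma_{\varphi(x)}\circ\varphi,
   \text{ rounded to the nearest point of }\theta_j\ZZ^{n+1};\\
 R_3(x)&=\text{the first piece of $P\circ\varphi$ that is maximal at $x$.}
\end{align*}
The emulator has seed $(j,u,\omega)$ and answers by rule $R_1$. It calls $\sigma$
at $\varphi(x_t)$ for every $t$, and ignores the result if $x_t$ is not new. This
proves part (ii).

The next lemma says that the mask hides small changes of the rule, unless a
critical query occurs.

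\begin{lemma}[Masking]\label{lem:mask}
Fix $j$, all $\omega_{i,z}$ with $i\ne j$, and two rules $R,R'$. Call a
transcript \emph{regular} if none of its queries is critical and
$|R(x_t)-R'(x_t)|_\infty\le2\theta_j$ for all $t$. Consider the runs of $A$ with
$R$ and with $R'$, each using its own copy of $(\omega_{j,z})_{z\in Z_j}$. They can
be coupled so that, with probability at least $1-\beta$, the transcripts are
equal or neither is regular.
\end{lemma}

\begin{proof}
We sample the two copies $\omega,\omega'$ only when they are needed. As long as
the answers agree, the two runs make the same next query. If this query violates
regularity, then neither transcript is regular, and we finish the two runs
independently.

Otherwise, suppose first that the query $x_t$ is new. Then it is at distance more
than $r_{j-1}$ from all earlier queries. So the set
\[
 Z(t)=\{z\in Z_j:|z-x_t|<r_{j-1}/2\}
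\]
is disjoint from the sets $Z(k)$ of the earlier new queries. We sample the noise
on $Z(t)$ now. A shift by a multiple of $h^2$ of size at most $2\theta_j$ changes
the uniform distribution on $h^2\ZZ\cap[-w_j,w_j)$ by at most $\theta_j/w_j$ in
total variation. By \ref{s:theta} we can therefore arrange that, except with
probability $(n+1)|Z_j|\theta_j/w_j\le\beta/T$,
\begin{equation}\label{eq:couple}
 R(x_t)+\omega_{j,z}=R'(x_t)+\omega'_{j,z}\qquad\text{for all }z\in Z(t).
\end{equation}
If this fails, we again finish the runs independently.

By \eqref{eq:local}, on the part of $X$ within distance $r_{j-1}/5$ of $x_t$ the
maximum defining $q_j$ may be restricted to $Z(t)$. On this set the functions
$R(x_t)+q$ in the first run and $R'(x_t)+q$ in the second are thus determined by
the noise sampled so far. They are equal by \eqref{eq:couple}. Every query that
descends from $x_t$ is within $Tr_j\le r_{j-1}/10$ of $x_t$. So $x_t$ and all its
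descendants receive the same answers in both runs, and queries that are not new
require no further sampling. A union bound over the at most $T$ new queries
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emul}]
It remains to prove (iii). Let $\Pi_k$ be the transcript of $A$ with rule $R_k$.

\emph{Step 1: the secret level is rarely guessed.}
Fix $u$ and $\omega$. Neither $R_1$ nor $q$ depends on $j$. Hence the first $t$
queries of $\Pi_1$ depend on $j$ only through the $t-1$ bits that record which
earlier queries were new. As $j$ varies, $d_t$ therefore takes at most $2^{t-1}$
values. Each value belongs to at most one of the disjoint intervals
$(r_i,r_{i-1}]$. So fewer than $2^T$ values of $j$ lead to a critical query, and
$\Pi_1$ contains one with probability at most $2^T/J\le\beta$.

\emph{Step 2: coarse rounding is not noticed.}
We have $|R_1(x)-R_2(x)|_\infty\le\theta_j$ for all $x$. Apply
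Lemma~\ref{lem:mask} conditionally on $j$, $u$ and the noise at the other levels.
Together with Step~1, this gives a coupling in which, with probability at least
$1-2\beta$, the transcripts $\Pi_1$ and $\Pi_2$ are equal and contain no critical
query.

\emph{Step 3: supports at the queries are nearly unique.}
Call $x$ \emph{stable} if the conclusion of Lemma~\ref{lem:stable} holds at $x$
with $\kappa_j$ and $\theta_j$. The queries of $\Pi_2$ depend on $u$, so we bound
the number of points that can occur.

By \eqref{eq:slope} with $s=\rho$, the slope of $\sigma_{\varphi(x)}$ has
coordinates of absolute value at most $L+2\delta/\rho\le L+1$. Its value at
$\varphi(x)$ is within $L+1$ of $f(0)$. Hence
\[
 |\sigma_{\varphi(x)}\circ\varphi-f(0)|_\infty\le K
\]
for all $x$ and $u$. For fixed $j$, all values of $R_2$ thus lie in a set of at
most $M_j$ affine functions that does not depend on $u$. If we also fix $\omega$,
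each query is determined by the earlier values of the rule. So all queries of
$\Pi_2$ lie in a set of at most $TM_j^T$ points that does not depend on $u$. By
\ref{s:kappa}, all these points are stable with probability at least $1-\beta$.

At a stable point $x$, property \eqref{eq:active} and $\delta\le\kappa_j$ give
\begin{equation}\label{eq:close}
 |R_2(x)-R_3(x)|_\infty\le2\theta_j .
\end{equation}

\emph{Step 4: the queries avoid the kinks of $P\circ\varphi$.}
Call $x$ \emph{flat} if $P\circ\varphi$ equals the affine function $R_3(x)$ on the
part of $X$ within Euclidean distance $Tr_j$ of $x$. The pieces of
$P\circ\varphi$ are $L$-Lipschitz for $|\cdot|$. So $x$ is flat if the values at
$x$ of any two pieces differ by more than $4LTr_j$.

Given $j$, the pair $(u,\Pi_2)$ is independent of the offsets $\nu_v$. For a fixed
point and a fixed pair of pieces, the probability that the two values are within
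$4LTr_j$ is at most
\[
 \frac{8LTr_j/h+1}{\kappa_j/(4h)}\le\frac{36LTr_j}{\kappa_j}.
\]
There are $T$ queries and at most $|V_j|^2$ pairs. By \ref{s:r}, all queries of
$\Pi_2$ are flat with probability at least $1-\beta$.

\emph{Step 5: conclusion.}
By Steps 2--4, with probability at least $1-4\beta$ all queries of $\Pi_2$ are
stable, flat and not critical. By \eqref{eq:close}, $\Pi_2$ is then regular for
the pair $R_2,R_3$. Apply Lemma~\ref{lem:mask} conditionally on $j$, $u$, the
offsets and the noise at the other levels. We obtain a coupling in which, with
probability at least $1-5\beta$, we have $\Pi_2=\Pi_3$ and all queries are flat.

If all queries of $\Pi_3$ are flat, then in that run $a_t=P\circ\varphi$ near
$x_t$ for every $t$, because $x_t$ is within $(T-1)r_j$ of the new query from which
it descends. Every answer is then the germ of $\tilde f$, formed with the mask of
that run. By induction on $t$, $\Pi_3$ is the transcript of $A$ with the germ
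oracle of $\tilde f$. The total variation distance in (iii) is therefore at most
$2\beta+5\beta=\eta$.
\end{proof}

\begin{remark}[Other tasks]
The theorem does not refer to minimization. It applies to any task on $\cF$ that
tolerates a small uniform perturbation of the instance. Examples are minimizing
$f$ over a prescribed subset of $X$, such as its mixed-integer points, with
queries allowed throughout $X$, and sampling approximately from the density
proportional to $e^{-f}$. Moreover, by (ii) a batch of simultaneous queries
becomes a batch of simultaneous calls. So the number of rounds of a parallel
algorithm is preserved.
\end{remark}

\begin{remark}[Smooth functions]\label{rem:smooth}
The analogous statement is false for convex functions on $[-1,1]$ with
$1$-Lipschitz derivative, even for $T=1$. Let $f(x)=sx^2/2+a(x)$, where
$s\in\{0,1\}$ and $a$ is affine. If $g$ belongs to this class and is within $\eta$
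of $f$, then $0\le g''\le1$ almost everywhere, and
\[
 \int_{-1}^1(1-|x|)\,g''(x)\,dx=g(1)-2g(0)+g(-1)\in[s-4\eta,\,s+4\eta].
\]
Query a point $x$ with density $1-|x|$, and output $1$ with probability $g''(x)$.
This recovers $s$ with probability at least $1-4\eta$. On the other hand, if the
coefficients of $a$ are uniform on a long interval, then one first-order answer
for $f$ is almost independent of $s$. Our proof depends on moving the curvature
of $f$ into kinks, which this class does not allow.
\end{remark}

\section{Randomized and distributional complexity}\label{sec:minimax}

\subsection{The full Lipschitz class}

The precision $\delta$ in Theorem~\ref{thm:emul} is the same for all instances and
all algorithms. This supplies the compactness needed for a minimax argument.

\begin{theorem}\label{thm:minimax}
Let $0<\eps<\eps'$, $\eta\in(0,1]$ and $T\ge1$. For each of the two inequalities
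below there are $\delta>0$, a randomized algorithm $B$, and a distribution $\mu$ on
finitely many polyhedral members of $\cF$, such that the inequality holds for every
$f\in\cF$, every $\delta$-oracle for $f$ used by $B$, and every deterministic
algorithm $A$ using any local oracle:
\begin{enumerate}
\item $\PP[T_B(f,\eps')\le T]\ \ge\ \PP_{F\sim\mu}[T_A(F,\eps)\le T]-\eta$;
\item $\EE\,T_B(f,\eps')\ \le\ \EE_{F\sim\mu}T_A(F,\eps)+\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $A$ uses $\cG$. Let $\ell\colon\{1,2,\dots,\infty\}\to[0,H]$ be
nondecreasing, and constant on arguments larger than $T$. We first find $B$ and
$\mu$ such that
\begin{equation}\label{eq:loss}
 \EE\,\ell(T_B(f,\eps'))\le\inf_A\EE_{F\sim\mu}\,\ell(T_A(F,\eps))+\eta/2 .
\end{equation}
Apply Theorem~\ref{thm:emul} with error
$\eta_0=\min\{(\eps'-\eps)/4,\ \eta/(2H+2)\}$, and denote the resulting precision
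by $\delta_0$.

\emph{Discretization.}
For $\delta\le\eta_0$, let $Y_0\subseteq Y$ be a finite $\delta$-net of $Y$ for
$\|\cdot\|$. Given a $\delta$-oracle, answer a call at $y\in Y$ by calling it at the
nearest point of $Y_0$ and rounding the result to $\delta\ZZ^{n+1}$. By
\eqref{eq:slope}, the slopes involved are bounded independently of $f$. So the
answer is an $O(\delta)$-support at $y$, with a constant independent of $f$. Fix
$\delta$ so small that it is a $\delta_0$-support.

A \emph{grid algorithm} is a deterministic algorithm that makes $T$ queries in $Y_0$
and uses only the rounded answers. There are countably many lists of rounded
answers. So the grid algorithms form a countable product of finite sets, which is a
compact metrizable space $\mathcal B$. An \emph{instance} is a pair $I=(f,\sigma)$,
where $\sigma$ is a $\delta$-oracle for $f$. Its loss
\[
 W(B,I)=\ell(T_B(f,\eps'))
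\]
depends on finitely many coordinates of $B\in\mathcal B$, and so is continuous in $B$.

\emph{Minimax.}
Let $v=\sup_{\mu_0}\min_{B\in\mathcal B}\EE_{I\sim\mu_0}W(B,I)$, where $\mu_0$ ranges
over finitely supported distributions of instances. On any finite set of instances,
the grid algorithms have finitely many loss vectors. By von Neumann's theorem, some
distribution on $\mathcal B$ has expected loss at most $v$ on each instance in the set.

The probability measures on $\mathcal B$ form a weakly compact set, and each of these
conditions defines a closed subset. Hence one measure satisfies all of them. This is
our randomized algorithm $B$. Choose $\mu_0$ attaining the supremum up to $\eta_0$.
Let $\mu$ be the distribution of $\tilde f$ when $(f,\sigma)\sim\mu_0$.

\emph{Comparison.}
Run $A$ with the emulator and the discretized oracle. For each seed, the resulting
sequence of calls is a grid algorithm. For a transcript of $A$, let $\tau$ be the first
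$t\le T$ with $f(x_t)<f^*+\eps+2\eta_0$, and let $\tau=\infty$ if there is none.

The $t$-th call of the grid algorithm is within $2\eta_0$ of $x_t$. So in the emulated
run its loss is at most $\ell(\tau)$. In the true run on $\tilde f$, every
$\eps$-minimum of $\tilde f$ is an $(\eps+2\eta_0)$-minimum of $f$, so
$\ell(\tau)\le\ell(T_A(\tilde f,\eps))$. For fixed $f$, the value $\ell(\tau)$ is a
function of the transcript. Theorem~\ref{thm:emul}(iii) now gives
\[
 v-\eta_0\le\EE_{F\sim\mu}\,\ell(T_A(F,\eps))+H\eta_0 ,
\]
which proves \eqref{eq:loss}.

For (i), let $\ell(t)$ be $0$ for $t\le T$ and $1$ otherwise.

Statement (ii) does not involve $T$, so we are free to choose it. Let $T_0$ be the
size of an $(\eps/2)$-net of $X$, and take $T\ge2T_0^2/\eta$. Let $\ell(t)=t$ for
$t\le T$, and $\ell(t)=T+T_0$ otherwise. After its $T$ queries, let $B$ query the net.
Then $T_B(f,\eps')\le\ell(T_B(f,\eps'))$. Also $\ell(t)\le(1+T_0/T)t$, and
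$\inf_A\EE_\mu T_A(F,\eps)\le T_0$. So \eqref{eq:loss} implies (ii).
\end{proof}

\begin{corollary}[Yao's principle]\label{cor:yao}
Let $C(\eps)=\CD(\cG,\cF,\eps)$. For every local oracle $\cO$ that includes first-order
information and every $\eps>0$,
\[
 C(\eps)\le\CD(\cO,\cF,\eps)\le\CR(\cO,\cF,\eps)\le\lim_{\eps_0\uparrow\eps}C(\eps_0).
\]
In particular, outside a countable set of accuracies that does not depend on $\cO$,
both complexities equal $C(\eps)$.
\end{corollary}

\begin{proof}
The first inequality holds because $\cO$ is local, and the second by averaging. The
third is Theorem~\ref{thm:minimax}(ii), since $B$ can be run with $\cO$. The function
$C$ is finite and nonincreasing, so it has at most countably many discontinuities.
\end{proof}

We also obtain a linear tail bound of the kind proved in \cite{BGP} for string guessing.

\begin{corollary}
Let $\cO$ include first-order information, and let $0<\eps<\eps'$, $\eta\in(0,1]$ and
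$T\ge1$. There is a distribution $\mu$ on finitely many polyhedral members of $\cF$ such
that every algorithm $A$ with a local oracle satisfies
\[
 \PP_{F\sim\mu}[T_A(F,\eps)\le T]\le\frac{T}{\CR(\cO,\cF,\eps')}+\eta .
\]
\end{corollary}

\begin{proof}
Take $B$ and $\mu$ from Theorem~\ref{thm:minimax}(i), and put
$\pi=\sup_A\PP_\mu[T_A(F,\eps)\le T]-\eta$. If $\pi>0$, restart $B$ independently after
every $T$ queries. This shows that $\CR(\cO,\cF,\eps')\le T/\pi$.
\end{proof}

\subsection{Failure for general families}

Let $\cO_1$ be the local first-order oracle that returns the value and the subgradient of
least Euclidean norm.

\begin{proposition}\label{prop:fail}
For every $X$, every norm and every $\eps>0$ there is a countable family
$\cF'\subseteq\cF$ with
\[
 \CD(\cO_1,\cF',\eps)\le2,\qquad
 \CR(\cO_1,\cF',\eps)\ge\CR(\cO_1,\cF,4\eps)-1 .
\]
\end{proposition}

On $[-1,1]^n$ with the $L^\infty$ norm and small $\eps$, the last expression is
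$\Omega(n\log(1/\eps))$ by \cite{BGP}.

\begin{proof}
Take $\mu$ from Theorem~\ref{thm:minimax}(ii), for the accuracies $3\eps<4\eps$ and
$\eta=1$. Let $f_1,\dots,f_N$ be its support. We write the index $i$ into thinner and
thinner slabs near the boundary of $X$.

Let $\xi(x)=\max_{y\in X}y_1-x_1$. Fix a smooth function $\chi$ that equals $1$ on $[0,1]$
and $0$ on $[2,\infty)$. For $k\ge1$ put $\psi_k=\xi^3\chi(k\xi)$. These functions and
their first two derivatives are bounded on $X$, uniformly in $k$. Define
\[
 g_i=f_i/2+\lambda|x|^2,\qquad g_{i,k}=g_i+b_i\psi_k .
\]
Choose $\lambda>0$ small, and then the numbers $b_i$ small. Then all $g_{i,k}$ belong to
$\cF$, and $\sup_X|g_{i,k}-f_i/2|\le\eps/4$. For $m\ge1$ pick $z_m\in X$ with
$0<\xi(z_m)\le1/m$. By choosing $(b_i)$ outside countably many hyperplanes, we also ensure
that for each $m$ the $N$ numbers $g_i(z_m)+b_i\xi(z_m)^3$ are distinct. Let
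$\cF'=\{g_{i,k}\}$.

Given a distribution on $\cF'$, query $z_m$. If $k\le m$, the value identifies $i$. A
minimizer of $f_i$ is then an $\eps$-minimum, and we query it second. After that, query a
fixed $(\eps/2)$-net. As $m\to\infty$, the resulting bound on the expected number of queries
tends to $2$.

Now fix a randomized algorithm. For each seed, let $A'$ be the algorithm that runs it with
the answers of $\cO_1$ for $g_i$. These answers are determined by the germs of $f_i$. The
answers for $g_{i,k}$ and $g_i$ agree where $\xi=0$ and where $\xi>2/k$. So any finite
initial part of the run on $g_{i,k}$ coincides with that of $A'$ once $k$ is large enough.
An $\eps$-minimum of $g_{i,k}$ is a $3\eps$-minimum of $f_i$. Therefore the limit inferior,
as $k\to\infty$, of the number of queries used on $g_{i,k}$ is at least $T_{A'}(f_i,3\eps)$.
Average over the seed and over $f_i\sim\mu$, and apply Fatou's lemma. The choice of $\mu$
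gives the second inequality.
\end{proof}

\section{Lower bounds with preprocessing}\label{sec:pre}

In parametric optimization the same convex function is minimized many times with different
linear terms, and one may study the function in advance. We show that this gives little
advantage in the worst case. Theorem~\ref{thm:minimax} lets us do so in every normed space,
without knowing what its hard instances are. In this section $X$ is the unit ball of
$\|\cdot\|$.

\begin{definition}
An \emph{$(S,T)$-scheme for accuracy $\eps$} consists of two procedures that share a random
seed. The first is given $f\in\cF$ in full and produces $S$ bits of advice. The second is
given the advice and a vector $c$ with $\|c\|_*\le1$, and makes $T$ queries to a local oracle
for $f$. For every $f$ and $c$, with probability at least $2/3$, one of the queries must be an
$\eps$-minimum of $f-\langle c,\cdot\rangle$.
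\end{definition}

Let $Q(\eps)$ be the least $T$ for which some randomized algorithm $B$ satisfies
$\PP[T_B(f,\eps)\le T]\ge1/2$ for every $f\in\cF$ and every first-order oracle. By restarting,
$Q(\eps)\ge\CR(\cO_1,\cF,\eps)/2$. Since $(f-\langle c,\cdot\rangle)/2\in\cF$, there is a scheme
with no advice and $T=2Q(\eps/2)$.

\begin{theorem}\label{thm:pre}
There is an absolute constant $c_0>0$ with the following property. For every norm on $\RR^n$,
every $\eps>0$ and every $\alpha\in(0,1/2]$, an $(S,T)$-scheme for accuracy $c_0\alpha^4\eps$
satisfies
\[
 T\ge Q(\eps)-1\qquad\text{or}\qquad 140(S+1)(T+1)>\alpha^{-n/2}.
\]
\end{theorem}

The case $\alpha=1/2$ is the statement in the introduction. For the box and a small target
accuracy $\eps_0$, take $\alpha=\eps_0^{1/8}$ and use the lower bound of \cite{BGP}. It follows
that either $T=\Omega(n\log(1/\eps_0))$ or $S\ge\eps_0^{-\Omega(n)}$. Both alternatives are
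attained up to the implied constants: the first by the center of gravity method \cite{NY}, and
the second by a table of approximate minimizers for a net of vectors $c$.

\subsection*{Construction of the function family}

We use Milman's quotient of subspace theorem \cite{Mil} in the following form. There is an
absolute constant $C\ge1$ such that every $n$-dimensional normed space has a subspace $E$ and a
linear map $U\colon E\to\RR^m$, with $m\ge n/2$, for which $|Ux|\le\|x\|$ on $E$ and every
$v\in\RR^m$ has a preimage of norm at most $C|v|$.

Let $v_1,\dots,v_N$ be a maximal $\alpha$-separated set in the Euclidean unit ball of $\RR^m$.
Comparing volumes gives $N\ge\alpha^{-m}\ge\alpha^{-n/2}$. Choose $x_i\in E$ with
$Ux_i=v_i/(2C)$ and $\|x_i\|\le1/2$. By the Hahn--Banach theorem, the functional
$x\mapsto\langle v_i,Ux\rangle/2$ extends to some $c_i$ with $\|c_i\|_*\le1/2$. Put
\[
 \ell_i(x)=\langle c_i,x\rangle-\frac{|v_i|^2}{8C},\qquad b=\frac{\alpha^2}{160C}.
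\]
Then, for $k\ne i$,
\begin{equation}\label{eq:gap}
 \ell_i(x_i)-\ell_k(x_i)=\frac{|v_i-v_k|^2}{8C}\ge20b .
\end{equation}

We extend each $f\in\cF$ to $\RR^n$ by the standard perspective construction, which is also used
in \cite[Appendix~A.2]{All}. Let $g=f-f(0)+2$, so that $1\le g\le3$ on $X$. Define
\[
 t(y)=\max\{1,\|y\|\},\qquad z(y)=y/t(y),\qquad \bar f(y)=t(y)\,g(z(y)).
\]
The function $G(y,t)=tg(y/t)$ is convex on $\{t\ge t(y)\}$ and $1$-Lipschitz in $y$. For
$t'\ge t\ge t(y)$,
\[
 G(y,t')-G(y,t)=(t'-t)\,g(y/t')+t\bigl(g(y/t')-g(y/t)\bigr).
\]
The last term is at most $t'-t$ in absolute value, so the difference lies in $[0,4(t'-t)]$. It
follows that $\bar f(y)=\min_{t\ge t(y)}G(y,t)$, and that $\bar f$ is convex and $5$-Lipschitz.
Also $g(z(y))\le\bar f(y)\le3t(y)$, and $\bar f=g$ on $X$.

Given $f_1,\dots,f_N\in\cF$, define on $X$
\[
 \pi_i(x)=\ell_i(x)+b^2\bar f_i\Bigl(\frac{x-x_i}{b}\Bigr),\qquad
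 \pi_0=6b+\max_{i\ne k}\frac{\ell_i+\ell_k}{2},\qquad
 F=\max_{0\le i\le N}\pi_i .
\]
The function $F$ is convex with Lipschitz constant at most $1/2+5b\le1$, so $F\in\cF$. Let
$z_i(x)=z((x-x_i)/b)$, and let $i(x)$ be the first index that maximizes $\ell_i(x)$.

\begin{lemma}\label{lem:embed}
\mbox{}
\begin{enumerate}
\item With $i=i(x)$, the germ of $F$ at $x$ is determined by $x$, the value $f_i(0)$, and the germ
of $f_i$ at $z_i(x)$.
\item For every $i$, the minimum of $F-\ell_i$ on $X$ is $b^2(f_i^*-f_i(0)+2)$. If $x$ is a
$(b^2\eps/2)$-minimum of $F-\langle c_i,\cdot\rangle$, then $z_i(x)$ is an $(\eps/2)$-minimum
of $f_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|x-x_k\|\le3/2$ on $X$, we have $\ell_k\le\pi_k\le\ell_k+5b$ there for all $k\ge1$. If
$k\ne i(x)$, then $\pi_0(x)\ge\ell_k(x)+6b>\pi_k(x)$. By continuity,
$F=\max\{\pi_0,\pi_{i(x)}\}$ near $x$. This proves (i).

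On the ball $\|x-x_i\|\le b$, which lies in $X$, \eqref{eq:gap} gives $\ell_i-\ell_k\ge19b$ for all
$k\ne i$. On this ball we therefore have $i(x)=i$ and $\pi_0<\ell_i$, so $F=\pi_i$. Everywhere on $X$,
\[
 F(x)-\ell_i(x)\ge\pi_i(x)-\ell_i(x)\ge b^2\bigl(f_i(z_i(x))-f_i(0)+2\bigr).
\]
Equality holds on the ball, which $z_i$ maps onto $X$. This proves (ii).
\end{proof}

\subsection*{Removing the advice}

\begin{proof}[Proof of Theorem~\ref{thm:pre}]
Let $c_0=1/(2\cdot160^2C^2)$, so that $c_0\alpha^4\eps=b^2\eps/2$. Suppose that a scheme violates both
alternatives. Apply Theorem~\ref{thm:minimax}(i) with budget $T+1$, accuracies $\eps/2<\eps$, and
$\eta=1/20$. Since $T+1<Q(\eps)$, the algorithm $B$ succeeds with probability less than $1/2$ on some
instance. So the distribution $\mu$ satisfies
\begin{equation}\label{eq:hard}
 \PP_{f\sim\mu}[T_A(f,\eps/2)\le T+1]\le11/20
\end{equation}
for every algorithm $A$ using the germ oracle.

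Draw $f_1,\dots,f_N$ independently from $\mu$, and form $F$. By \emph{challenge $i$} we mean running the
second procedure on $F$ with $c=c_i$. Let $p$ be the fraction of challenges on which it succeeds, when
given the advice for $F$. By averaging, we may fix the seed so that $\EE p\ge2/3$. Now draw $R=7(S+1)$
independent uniform challenges. By Jensen's inequality, all of them succeed with probability at least
$(2/3)^R$.

Next, fix any advice string, independently of $F$, and run the challenges in sequence with it. After each
challenge, reveal $f_i$ for the challenge index $i$, and reveal $f_{i(x)}$ for each query $x$. By
Lemma~\ref{lem:embed}, the revealed functions determine the run and whether it succeeded. Conditionally on
everything revealed, the other functions are still independent with distribution $\mu$. At most
$R(T+1)\le N/20$ functions are ever revealed. So the next challenge has a revealed index with conditional
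probability at most $1/20$.

Suppose instead that its index $i$ is unrevealed, and condition also on all $f_k$ with $k\ne i$. By
Lemma~\ref{lem:embed}(i), we can carry out the run with the germ oracle of $f_i$: query $0$ first, and then
query $z_i(x)$ for each query $x$ of the run. By Lemma~\ref{lem:embed}(ii) and \eqref{eq:hard}, the run
succeeds with conditional probability at most $11/20$.

Thus, for each fixed advice string, all $R$ challenges succeed with probability at most $(3/5)^R$. A union
bound over the advice strings gives
\[
 (2/3)^R\le2^S(3/5)^R,\qquad\text{that is,}\qquad (10/9)^{7(S+1)}\le2^S .
\]
This is impossible, because $(10/9)^7>2$.
\end{proof}

\end{document}
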